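# Mini-Batch Contrastive Loss Is Minimized by a Finite Codebook

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning is usually explained by alignment and uniformity: positive pairs should coincide, and the embeddings should spread uniformly over the sphere. This explanation comes from the full-batch loss. The minimizers of the expected mini-batch loss have been unknown when the dataset is much larger than both the batch size $B$ and the dimension $d$. We show that they are discrete. For every $d\ge2$, every temperature and all sufficiently large $B$, every minimizer is perfectly aligned and uses $\Theta((\log B)^{d-1})$ distinct vectors, even with infinitely many samples. For a shared encoder we also treat fixed batch sizes. Minimizers have $\Theta(\tau^{-(d-1)/2})$ atoms at low temperature $\tau$. They have finite support in every dimension and at every temperature if $B\le77$, and their support has measure zero for every $B$. The proofs continue the second variation of the loss into complex space.

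## 1 Introduction

Contrastive methods such as SimCLR [1] and CLIP [2] train unit-norm embeddings with the InfoNCE loss [3]. The full-batch loss compares each of $N$ samples with all the others, whereas training averages the loss over batches of size $B\ll N$. Cho et al. [4] asked whether the two objectives have the same solutions. They proved that they do when $N\le d+1$, and when $N=2d$ under symmetry assumptions. They left the general case open.

The case closest to practice has $N\to\infty$ with $B$ and $d$ fixed. The unknown is then a probability distribution of embeddings. Wang and Isola [5] showed that the uniform distribution is optimal if one also lets $B\to\infty$. For finite $B$, the minimizer is listed as unknown in [6, Table 1].

**Main Contributions.** We show that a finite batch size quantizes the optimal representation, and we find the order of the number of codewords.

**Theorem 1 (informal).** *For all large $B$, the optimal mini-batch embeddings of an infinite dataset take only $\Theta((\log B)^{d-1})$ values, and the two views of each sample take the same value. The optimal full-batch embeddings fill the sphere (see Sec. 4).*

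**Theorem 2 (informal).** *With a shared encoder, the optimal embeddings lie in a set of measure zero for every finite $B$. This set is finite if $B\le77$, and also for any $B$ at sufficiently low or high temperature (see Sec. 5).*

InfoNCE cannot certify more than $\log B$ nats of mutual information [3]. In fixed dimension, Theorem 1 gives a much smaller limit on the optimal representation itself: its entropy is at most $(d-1)\log\log B+O(1)$.

## 2 Related Work

**Optimal embeddings.** Lu and Steinerberger [7] obtained the simplex for few points, and the uniform distribution as the limit of the symmetric full-batch problem. The simplex result was carried over to contrastive losses in [4, 6]. More classes than dimensions are considered in [8, 9], without mini-batching. Zhao et al. [10] prove uniqueness of the infinite-batch minimizer under equal marginals and expand the loss around it. Our full-batch lemma uses a form of the maximum diversity principle of Leinster and Meckes [11].

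**Effect of batch size.** Lee et al. [12] study a fixed partition into batches. Finitely many random negatives are treated in [13] for a latent class model, and in [14] for embeddings in the hypercube, where uniformity is optimal. Theorem 2 of [5] asserts that uniformity on the sphere is optimal for $B=2$. Our results contradict that assertion, and Sec. 5.2 gives a direct check. The main theorem of [5], for $B\to\infty$, is unaffected.

**Discrete energy minimizers.** It is classical that a pair kernel is conditionally positive semidefinite on the support of a minimizer; see [15, Lemma 2.4]. For analytic pair kernels whose energy is not minimized by the uniform measure, Bilyk et al. [15] prove that the support has empty interior, and that it is finite on the circle. Park [16] obtains finite support in higher dimensions for certain algebraic pair kernels. Our loss is a transcendental $B$-body energy, and we need estimates that are uniform in $B$.

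**Complex-analytic methods.** The idea that positivity survives analytic continuation goes back to Calabi [17]. Our counting lemma is a relative of the bound of Buhovsky et al. [18, Theorem 1.7] on zeros in "islands". We prove it with Hörmander's estimate [19].

## 3 Problem Setting

Let $d\ge2$, let $S$ be the unit sphere of $\mathbb R^d$, and let $\sigma$ be its uniform probability measure. Write $\beta=1/\tau$; the setting of [4] is $\tau=1$. For $N$ pairs $(u_i,v_i)\in S\times S$, the contrastive loss is

$$\mathcal L^{\rm con}(U,V)=\frac1N\sum_{i=1}^N\Big[\log\sum_{j=1}^Ne^{\beta u_i\cdot(v_j-v_i)}+\log\sum_{j=1}^Ne^{\beta v_i\cdot(u_j-u_i)}\Big].$$

The mini-batch loss $\mathcal L^{\rm con}_{\rm mini}$ is the average of the same expression over all $\binom NB$ batches, where $B\ge2$. As in [4], the embeddings are free variables.

For a probability measure $\pi$ on $S\times S$, let $\mathcal L_B(\pi)$ be the expected loss of $B$ independent pairs drawn from $\pi$. This functional is weakly continuous, so minimizers exist. Let $\pi_{U,V}$ be the empirical measure of the pairs. Comparing sampling with and without replacement gives, uniformly in $U,V$,

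$$\mathcal L^{\rm con}_{\rm mini}(U,V)=\mathcal L_B(\pi_{U,V})+O_{B,\tau}(1/N).\tag{1}$$

We call $\pi$ *aligned* if $u=v$ almost surely. If the common law is $\mu$, then $\mathcal L_B(\pi)=2F_B(\mu)$, where

$$F_B(\mu)=\mathbb E\log\sum_{j=1}^Bk(x_1,x_j),\qquad k(x,y)=e^{\beta(x\cdot y-1)},\qquad x_j\overset{\rm iid}\sim\mu .$$

In the shared-encoder model of [5], both marginals of $\pi$ equal some $\mu$. Since $u_1\cdot v_1\le1$, we then have $\mathcal L_B(\pi)\ge2F_B(\mu)$, with equality only for aligned $\pi$. The shared-encoder problem is therefore the minimization of $F_B$.

For a signed measure $\nu$ on $S$, let $m_j(\nu)=\int x^{\otimes j}d\nu$. We use

$$Z=\int e^{\beta x\cdot y}d\sigma(y),\qquad \|\nu\|^2=\iint e^{\beta x\cdot y}d\nu\,d\nu=\sum_{j\ge0}\frac{\beta^j}{j!}|m_j(\nu)|^2 .$$

This is a Hilbert norm, and $\|\mu\|^2=Z+\|\mu-\sigma\|^2$ for every probability measure $\mu$.

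## 4 Optimal Embeddings for Full-Batch and Mini-Batch Losses

This section has three results, proved in Appendix B.1.

- The full-batch optimum is aligned and uniform (Lem. 1).
- The mini-batch optimum is aligned and has $\Theta((\log B)^{d-1})$ atoms (Thm. 3).
- Both conclusions carry over to large finite datasets (Cor. 1).

### 4.1 Full-Batch Optimization

Define

$$J(\pi)=\int\log\Big(\int e^{\beta u\cdot(v'-v)}d\pi(u',v')\Big)d\pi(u,v)-\log(Ze^{-\beta}).$$

Let $\pi^{\mathsf T}$ be $\pi$ with the two views exchanged. Then $\mathcal L^{\rm con}(U,V)=2\log(NZe^{-\beta})+J(\pi_{U,V})+J(\pi_{U,V}^{\mathsf T})$.

**Lemma 1 (Full-batch optimum).** *We have $J(\pi)\ge0$, with equality exactly when $\pi$ is aligned and uniform. If $\pi$ is aligned with law $\mu$, then $J(\pi)\ge c\|\mu-\sigma\|^2$, where $c=c(d,\tau)>0$.*

### 4.2 Mini-Batch Optimization

Given $\mu$, draw $y_1,\dots,y_{B-2}$ independently from $\mu$, and set

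$$T(x)=1+\sum_{j=1}^{B-2}k(x,y_j),\qquad H(x,y)=\frac12\mathbb E\Big[\log\Big(1+\frac{k(x,y)}{T(x)}\Big)+\log\Big(1+\frac{k(x,y)}{T(y)}\Big)\Big].\tag{2}$$

A kernel is *conditionally positive* on a set $X$ if $\sum c_xc_yH(x,y)\ge0$ for all finitely supported real weights on $X$ with sum zero.

**Lemma 2 (Optimality conditions).** *If $\mu$ minimizes $F_B$, then $H$ is conditionally positive on $\operatorname{supp}\mu$. Moreover, $\int k(x,y)\,d\mu(y)\le BF_B(\mu)/\log2$ for every $x\in\operatorname{supp}\mu$.*

Our main result assumes no relation between the two encoders.

**Theorem 3 (Size of the optimal codebook).** *For every $d\ge2$ there are $c_d,C_d>0$ with the following property. For every $\tau>0$ and every $B\ge B_0(d,\tau)$, each minimizer $\pi$ of $\mathcal L_B$ is aligned and satisfies*

$$c_d(\log B)^{d-1}\le|\operatorname{supp}\pi|\le C_d(\log B)^{d-1}.$$

*Proof Outline.* For large $B$, the kernel $H$ is close to $\log(1+e^{\beta x\cdot y}/(BZ))$. The quadratic term of this logarithm is negative, and its Taylor coefficients in $x\cdot y$ overtake those of the linear term near degree $\log_2B$. This suggests the scale, but it does not control an arbitrary support.

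For that, we consider the complex points at which every bounded holomorphic function vanishing on the support is small. The kernel is almost positive semidefinite on these points. We prove that no path of such points can cross a thin shell near $\beta|z|^2=\log B$. This confinement implies that polynomials of degree $O(\log B)$ interpolate all functions on the support, which gives the upper bound. For the lower bound, we show that the minimizer integrates polynomials of degree $c\log B$ almost exactly.

**Corollary 1 (Finite datasets).** *Fix $d$, $\tau$, $B\ge B_0(d,\tau)$ and $\delta>0$. For all large $N$, each minimizer of $\mathcal L^{\rm con}_{\rm mini}$ has a codebook of at most $C_d(\log B)^{d-1}$ points such that, for all but $\delta N$ indices $i$, both $u_i$ and $v_i$ lie within $\delta$ of the same codeword. In contrast, the empirical measures of full-batch minimizers converge to the aligned uniform law as $N\to\infty$.*

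## 5 Mini-Batch Optimization with a Fixed Batch Size

We now fix $B$ and consider the shared-encoder loss $F_B$. The proofs are in Appendix B.2.

### 5.1 Low Temperature

**Theorem 4 (Codebook size at low temperature).** *For all $d,B\ge2$ there are $c,C,\tau_0>0$ such that, for $\tau\le\tau_0$, every minimizer $\mu$ of $F_B$ satisfies*

$$c\,\tau^{-(d-1)/2}\le|\operatorname{supp}\mu|\le C\,\tau^{-(d-1)/2}.$$

*Proof Outline.* Near each support point, $H$ converges after rescaling to the same model kernel as in Thm. 3. Hence each cap of radius comparable to $\sqrt\tau$ contains a bounded number of support points.

### 5.2 Arbitrary Temperature

**Theorem 5 (Non-asymptotic structure).** *Let $d,B\ge2$ and $\tau>0$, and let $\mu$ minimize $F_B$.*

1. *If $B-2\le\max\{75,e^{3.7\tau}\}$, then $\operatorname{supp}\mu$ is finite.*
2. *For every $B$, $\operatorname{supp}\mu$ lies in the zero set of a nonzero real-analytic function on $S$. In particular it has measure zero, and it is finite if $d=2$.*

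*Proof Outline.* An infinite support generates complex curves on which the kernel has boundedly many negative eigenvalues. These curves continue to infinity, where a determinant estimate produces too many negative eigenvalues.

The failure of uniformity can be checked directly for $B=2$ and $\tau\ge2$. The fourth derivative of $s\mapsto\log(1+e^{(s-1)/\tau})$ is then negative on $[-1,1]$. By Rodrigues' formula, its fourth Gegenbauer coefficient is negative. Perturbing $\sigma$ by a harmonic of degree four therefore lowers $F_2$.

## 6 Conclusion

As the batch size grows, the optimal distribution approaches the uniform one through finite codebooks of size $\Theta((\log B)^{d-1})$. In the large-data limit, the batch size thus determines how many distinct embeddings the optimum uses. Averaging over all $\binom NB$ batches does not remove this effect.

## Limitations

1. We do not prove finite support for all triples $(d,\tau,B)$. For each $d\ge3$ and $\tau$, finitely many batch sizes may be covered only by Thm. 5(2). Thms. 4 and 5 assume a shared encoder.
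2. The constants in Thms. 3 and 4 use compactness arguments, and $B_0$ may be very large in high dimension.
3. The results concern exact minimizers with free embeddings. For large $B$, the loss of the uniform law is within $O(1/B)$ of the minimum, so approximate optimization need not find the codebook. We report no experiments.

## References

[1] T. Chen, S. Kornblith, M. Norouzi, G. Hinton. A simple framework for contrastive learning of visual representations. ICML, 2020.

[2] A. Radford et al. Learning transferable visual models from natural language supervision. ICML, 2021.

[3] A. van den Oord, Y. Li, O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748.

[4] J. Cho, K. Sreenivasan et al. Mini-batch optimization of contrastive loss. arXiv:2307.05906.

[5] T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. arXiv:2005.10242.

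[6] P. Koromilas et al. Bridging mini-batch and asymptotic analysis in contrastive learning: from InfoNCE to kernel-based losses. arXiv:2405.18045.

[7] J. Lu, S. Steinerberger. Neural collapse under cross-entropy loss. Appl. Comput. Harmon. Anal. 59, 2022.

[8] J. Jiang et al. Generalized neural collapse for a large number of classes. arXiv:2310.05351.

[9] J. Alcala et al. Neural collapse in the orthoplex regime. arXiv:2603.20587.

[10] R. Zhao et al. Shared Gaussianization: what Gaussian regularizers certify about contrastive learning, and what they miss. arXiv:2610.10299.

[11] T. Leinster, M. Meckes. Maximizing diversity in biology and beyond. Entropy 18, 2016.

[12] C. Lee, S. Lim, K. Lee, J. Sohn. On the similarities of embeddings in contrastive learning. arXiv:2506.09781.

[13] P. Awasthi, N. Dikkala, P. Kamath. Do more negative samples necessarily hurt in contrastive learning? arXiv:2205.01789.

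[14] A. Parulekar et al. InfoNCE loss provably learns cluster-preserving representations. COLT, 2023.

[15] D. Bilyk, A. Glazyrin, R. Matzke, J. Park, O. Vlasiuk. Energy on spheres and discreteness of minimizing measures. arXiv:1908.10354.

[16] J. Park. Finite-rank rigidity and Nash-curve discreteness for correlation potentials. arXiv:2610.40475.

[17] E. Calabi. Isometric imbedding of complex manifolds. Ann. of Math. 58, 1953.

[18] L. Buhovsky, I. Polterovich, L. Polterovich, E. Shelukhin, V. Stojisavljević. Persistent transcendental Bézout theorems. arXiv:2307.02937.

[19] L. Hörmander. *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.

[20] E. M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.

## Organization of the Appendix

1. Appendix A gives definitions and states five auxiliary results.
2. Appendices B.1 and B.2 prove the results of Secs. 4 and 5.
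3. Appendix B.3 proves the auxiliary results. It does not depend on B.1 or B.2.

## A Additional Definitions and Auxiliary Results

On $\mathbb C^d$, write $z\cdot w=\sum z_iw_i$ and $\langle z,w\rangle=z\cdot\bar w$. Extend $k$ by $k(z,w)=e^{\beta(\langle z,w\rangle-1)}$. We write $\operatorname{Log}$ for the principal logarithm, PSD for positive semidefinite, and psh for plurisubharmonic.

A *Hermitian kernel* on an open set $\Omega$ is a bounded function $K$ on $\Omega\times\Omega$, holomorphic in its first argument, with $K(w,z)=\overline{K(z,w)}$. Let $\operatorname{ind}(K,X)$ be the supremum of the number of negative eigenvalues of its finite Gram matrices on $X$. We call $K$ *$\varepsilon$-positive* on $X$ if each such matrix is entrywise within $\varepsilon$ of a PSD matrix.

*Centering at $x_0$* replaces $K(z,w)$ by

$$K(z,w)-K(z,x_0)-K(x_0,w)+K(x_0,x_0).$$

If $K$ is real and conditionally positive on a set containing $x_0$, the centered kernel is PSD on that set.

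For $X\subset\Omega$, define

$$\psi_X(z)=\sup\{|f(z)|:\ f\text{ holomorphic on }\Omega,\ |f|\le1,\ f|_X=0\}.$$

The Cauchy estimates make $\psi_X$ locally Lipschitz, so $\log\psi_X$ is psh.

**Lemma 3 (Transfer of positivity).** *Let $K$ be a Hermitian kernel on $\Omega$, and let $X\subset\Omega$ be at most countable. Then $\operatorname{ind}(K,\{\psi_X=0\})\le\operatorname{ind}(K,X)$. If $|K|\le1$ and $K$ is PSD on $X$, then $K$ is $3\varepsilon$-positive on $\{\psi_X<\varepsilon\}$ for $0<\varepsilon\le1$.*

**Lemma 4 (Continuation).** *Let $\Omega$ be bounded, and let $X\subset\Omega$ be a sequence of distinct points converging to $z_0\in\Omega$. Let $Y$ be the set of non-isolated points of $\{\psi_X=0\}$. Then $z_0\in Y$, the set $Y$ has no isolated points, and:*

*(a) If $\varphi$ is continuous and psh, then every closed ball in $\Omega$ centered at $z_0$ has a boundary point $z_1\in Y$ with $\varphi(z_1)\ge\varphi(z_0)$.*

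*(b) If $g$ is holomorphic and $\operatorname{Re}g(z_0)>1/2$, then the component of $z_0$ in $Y\cap\{\operatorname{Re}g>1/2\}$ is not relatively compact in $\Omega$.*

**Lemma 5 (Many negative eigenvalues).** *For all $d,m$ there is $n$ with the following property. Let $\xi_1,\dots,\xi_n\in\mathbb C^d$ have pairwise distances at least $D$. Let $A$ be a Hermitian matrix such that, for some real numbers $p_a$,*

$$\big|\log|A_{ab}|+\operatorname{Re}\langle\xi_a,\xi_b\rangle-p_a-p_b\big|\le\eta\qquad\text{for all }a,b.$$

*If $D^2/2>4m\eta+\log((2m)!)$, then $A$ has at least $m$ negative eigenvalues.*

Let $\operatorname{sp}(s)$ be the continuation of $\log(1+e^s)$ from $\mathbb R$ to $\mathbb C\setminus\{iy:y\in\mathbb R,\ |y|\ge\pi\}$. It equals $\operatorname{Log}(1+e^s)$ for $\operatorname{Re}s<0$, and $s+\operatorname{Log}(1+e^{-s})$ for $\operatorname{Re}s>0$. For $t\in\mathbb R$, the *model kernel* on $\mathbb C\times\mathbb C^{d-1}$ is

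$$K_t\big((\zeta,\xi),(\zeta',\xi')\big)=\operatorname{sp}\big(t+\zeta+\bar\zeta'+\langle\xi,\xi'\rangle\big).$$

**Proposition 1 (No almost positive paths).** *For all $t\in\mathbb R$ and $\delta>0$ there is $\varepsilon=\varepsilon(d,t,\delta)\in(0,1)$ such that $K_t$ is not $4\varepsilon$-positive on any path of diameter at least $\delta$ in the ball $|(\zeta,\xi)|\le1/4$.*

**Lemma 6 (Counting).** *Let $\Omega=\{|z|<\rho\}\subset\mathbb C^d$, let $X\subset\Omega$ be finite, and let $0<\varepsilon<1$ and $0<\rho'<\rho$. Suppose that every component of $\{\psi_X<\varepsilon\}$ meeting $X$ lies in $\{|z|\le\rho'\}$. Then every function on $X$ is the restriction of a polynomial of degree at most*

$$\frac{3d\log(1/\varepsilon)}{\log(\rho/\rho')}+2.$$

Finally, $\mathcal P_D$ denotes the polynomials of degree at most $D$ restricted to $S$. Its dimension is $\Theta_d(D^{d-1})$.

## B Proofs

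### B.1 Proofs of Results From Section 4

We use two elementary inequalities. First, for a positive kernel $a$ and a real function $h$, the AM–GM inequality gives

$$\iint h(x)h(y)\sqrt{a(x,y)a(y,x)}\,d\mu\,d\mu\le\iint h(x)^2a(x,y)\,d\mu\,d\mu.\tag{3}$$

Take $h(x)=1/\int a(x,y)d\mu(y)$, $\bar h=\int h\,d\mu$ and $q=h\mu/\bar h$. Jensen's inequality and (3) yield

$$-\int\log h\,d\mu\ \ge\ -\log\bar h\ \ge\ \log\iint\sqrt{a(x,y)a(y,x)}\,dq\,dq.\tag{4}$$

Second, write each pair measurably as $u=x\cos\theta+n\sin\theta$ and $v=x\cos\theta-n\sin\theta$, with $x,n$ orthonormal and $0\le\theta\le\pi/2$. For two pairs, expanding and using $n\cdot n'\le1$ gives

$$-\tfrac12(u-u')\cdot(v-v')\ge-\cos\theta\cos\theta'\,(1-x\cdot x')+\omega(\theta,\theta'),\tag{5}$$

where $\omega(\theta,\theta')=\cos(\theta+\theta')(1-\cos(\theta-\theta'))$.

**Proof of Lemma 1.** Let $\mu$ be the law of $v$. If $\mu$ is a point mass, then $J=\beta-\log Z>0$. Otherwise, for fixed $v$, minimize the convex function $u\mapsto\log\int e^{\beta u\cdot(v'-v)}d\mu(v')$ over the unit ball. Its gradient is $\beta(\bar v-v)$, where $\bar v$ is a tilted mean of $\mu$ and $|\bar v|<1$.

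The gradient never vanishes. Hence the minimizer $u^*(v)$ lies on $S$, is unique, and is a positive multiple of $v-\bar v$. In particular $u^*(v)\cdot v>0$. The pairs $(u^*(v),v)$ therefore have $\theta<\pi/4$, so $\omega\ge0$ for any two of them.

Apply (4) with $a(v,v')=e^{\beta u^*(v)\cdot(v'-v)}$, and then apply (5) to these pairs:

$$J(\pi)+\log(Ze^{-\beta})\ge\log\iint e^{-\beta\cos\theta\cos\theta'(1-x\cdot x')}dq\,dq\ge\log\iint k(x,x')\,dq\,dq\ge\log(Ze^{-\beta}).$$

Equality forces $h$ to be constant, so $q=\mu$. It also forces $x$ to be uniform, and then $\theta=0$ almost surely. Thus $\mu=\sigma$. In that case $J(\pi)=\beta\,\mathbb E(1-u\cdot v)$, which vanishes exactly for aligned $\pi$.

For the last claim take $a=k$. Now $1\le h\le e^{2\beta}$, so the gap in Jensen's inequality is at least $c\operatorname{Var}_\mu h$. Therefore

$$J(\pi)\ge c\operatorname{Var}_\mu h+\log(1+\|q-\sigma\|^2/Z).$$

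Since $\|q-\mu\|^2\le C\operatorname{Var}_\mu h$ and $\|q-\sigma\|$ is bounded, the triangle inequality finishes the proof. ∎

**Proof of Lemma 2.** Let $\nu$ have total mass zero, and write $K[\nu]=\iint K\,d\nu\,d\nu$. For every probability measure $\mu$,

$$\frac{d^2}{dt^2}\Big|_{t=0}F_B(\mu+t\nu)=2(B-1)H[\nu]+(B-1)(B-2)R[\nu].\tag{6}$$

The last term is absent for $B=2$. For $B\ge3$, with an independent $p\sim\mu$,

$$R(x,y)=\mathbb E\log(1-f(x)f(y)),\qquad f(x)=\frac{k(x,p)}{T'+k(x,p)},\qquad T'=1+\sum_{j=1}^{B-3}k(p,y_j).$$

To see (6), place $\nu$ in an ordered pair of the $B$ positions. There are $2(B-1)$ pairs that include the anchor $x_1$, and they give the kernel $\mathbb E\log(T(x)+k(x,y))$. The other pairs give $\mathbb E\log(T'+k(x,p)+k(y,p))$. Symmetrizing and subtracting functions of one variable, which $\nu\otimes\nu$ annihilates, produces $H$ and $R$.

Since $0<f<1$, the power series of the logarithm shows that $R[\nu]\le0$. At a minimizer, (6) is nonnegative whenever $\nu$ has a bounded density with respect to $\mu$. Thus $H[\nu]\ge0$. Such measures approximate every finitely supported signed measure of mass zero on $\operatorname{supp}\mu$, which proves the first claim.

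Let $\ell=\log\sum_jk(x_1,x_j)\ge0$. The first variation $\sum_i\mathbb E[\ell\mid x_i=x]$ is constant on the support, and its value is $BF_B(\mu)$. Its first term is at least $\int\log(1+k(x,y))d\mu(y)\ge\log2\int k(x,y)d\mu(y)$. ∎

**Proof of Theorem 3.** Fix $d,\tau$ and let $B\to\infty$. Constants may depend on $d$ and $\tau$ unless stated otherwise. Expanding the logarithm of a bounded sample mean to second order gives, uniformly in $\pi$,

$$\mathcal L_B(\pi)=2\log((B-1)Ze^{-\beta})+J(\pi)+J(\pi^{\mathsf T})+O(1/B).\tag{7}$$

*Step 1: alignment.* By (7), Lem. 1 and compactness, minimizers converge weakly to the aligned uniform law. Hence $\mathbb E\theta\to0$, and the law $\mu$ of $x$ tends to $\sigma$.

The two halves of the loss have logits $\beta u_1\cdot(v_j-v_1)$ and $\beta v_1\cdot(u_j-u_1)$. Both vanish for $j=1$. For $j\ge2$, (5) shows that their average is at least $\beta(x_1\cdot x_j-1+\delta_j)$, where

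$$\delta_j=(1-\cos\theta_1\cos\theta_j)(1-x_1\cdot x_j)+\omega(\theta_1,\theta_j)+\tfrac12(\cos2\theta_j-\cos2\theta_1).$$

Log-sum-exp is convex and increasing. Averaging the logits and then taking a tangent plane gives

$$\tfrac12\mathcal L_B(\pi)\ge F_B(\mu)+\beta\,\mathbb E\Big[\frac{(B-1)k(x_1,x_2)}{\sum_jk(x_1,x_j)}\,\delta_2\Big].$$

Given the first two pairs, the fraction has conditional mean $e^{\beta x_1\cdot x_2}/Z+o(1)$, uniformly. Also $|\delta_2|\le C(\theta_1^2+\theta_2^2)$. So we may replace the fraction by the symmetric weight $e^{\beta x_1\cdot x_2}/Z$, at a cost of $o(\mathbb E\theta^2)$. The three terms of $\delta_2$ then contribute as follows.

- The first gives at least $c\,\mathbb E[(1-\cos\theta_1)(1-x_1\cdot x_2)]\ge c'(1-|\mathbb Ex|)\,\mathbb E\theta^2$.
- If $\theta_1\ge\theta_2$, then $\cos(\theta_1+\theta_2)\ge-\theta_2$, so $\omega\ge-\theta_1^2\theta_2/2$. By symmetry, the second gives at least $-C\,\mathbb E\theta\,\mathbb E\theta^2$.
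- The third is antisymmetric and gives zero.

Thus $\mathcal L_B(\pi)\ge2F_B(\mu)+c\,\mathbb E\theta^2$ for large $B$. Minimality forces $\theta=0$ almost surely. It follows that $\mu$ minimizes $F_B$. By (7) and Lem. 1, $\|\mu-\sigma\|=O(B^{-1/2})$.

*Step 2: a complex approximation of $H$.* This step applies to every probability measure $\mu$ with $\|\mu-\sigma\|\le B^{-1/4}$. Put $\Lambda=\log((B-2)Z)$, so that $\Lambda\sim\log B$. Let $\hat\mu$ be the empirical measure of $y_1,\dots,y_{B-2}$. By McDiarmid's inequality, the event

$$\mathcal G=\{\|\hat\mu-\sigma\|\le2B^{-1/4}\}$$

fails with probability at most $e^{-c\sqrt B}$. For $x\in S$ we have $T(x)=e^{\Lambda-\beta}(1+\Delta(x))$, where $\Delta$ is the entire function

$$\Delta(z)=e^{\beta-\Lambda}+\frac1Z\int e^{\beta z\cdot y}d(\hat\mu-\sigma)(y).$$

On $\mathcal G$,

$$|\Delta(z)|\le CB^{-1/4}e^{\beta|z|^2/2},\qquad\sup_{\beta|z|^2\le\Lambda}|\Delta(z)|=o(1).\tag{8}$$

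Indeed, the integral is bounded by $\sum_j(\beta|z|)^j|m_j|/j!$, with $m_j=m_j(\hat\mu-\sigma)$. Cauchy–Schwarz gives the first bound. For the second, use $|m_j|\le2B^{-1/4}\sqrt{j!/\beta^j}$ when $j\le\Lambda^{2/3}$. These terms total at most $B^{-1/4+o(1)}$. Each remaining term is at most $2(e\sqrt{\beta\Lambda}/j)^j$, because $|m_j|\le2$, and their sum is $o(1)$.

Split the expectation in (2) as $H=H_{\rm g}+H_{\rm b}$, according to $\mathcal G$ and its complement. With $s=\beta\langle z,w\rangle-\Lambda$, the first part extends to

$$H_{\rm g}(z,w)=\frac12\mathbb E\,\mathbf 1_{\mathcal G}\Big[\operatorname{Log}\Big(1+\frac{e^s}{1+\Delta(z)}\Big)+\operatorname{Log}\Big(1+\frac{e^s}{1+\overline{\Delta(w)}}\Big)\Big].\tag{9}$$

On the ball $\beta|z|^2<\Lambda-1$ we have $|e^s|\le1/e$. By (8), $H_{\rm g}$ is a Hermitian kernel there and equals $\operatorname{sp}(s)+o(1)$ uniformly.

*Step 3: the upper bound.* Take $X\subset\operatorname{supp}\mu$ with $1\le m=|X|\le\Lambda^d$. The term $H_{\rm b}$ need not extend to the large ball, so we first replace it by a polynomial.

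The formula for $H_{\rm b}(x,y)$ is holomorphic in $(x,y)$ on the polydiscs of some fixed radius $r\le1$ around the points of $[-1,1]^{2d}$. It is bounded there by $Ce^{-c\sqrt B}$. To see this, choose $r$ so that all the exponentials have argument less than $\pi/4$ in absolute value. Then $\operatorname{Re}T\ge1$ and $\operatorname{Re}(k/T)>0$.

The set $X\times X$ lies in a product grid with at most $m$ nodes per coordinate. Let $P$ be the tensor-product Newton interpolant of $H_{\rm b}$ on this grid. Its divided difference of order $\alpha$ is at most $\sup|\partial^\alpha H_{\rm b}|/\alpha!\le Cr^{-|\alpha|}e^{-c\sqrt B}$. Hence, when both arguments lie in the large ball,

$$|P|\le Cm^{2d}(C\sqrt\Lambda)^{2dm}e^{-c\sqrt B}=o(1).$$

The Hermitian kernel $H_{\rm g}(z,w)+\frac12[P(z,\bar w)+P(\bar w,z)]$ agrees with $H$ on $X\times X$. Center it at a point $x_0\in X$. This changes it by $o(1)$, since $|e^{\beta z\cdot x_0-\Lambda}|\le e^{\sqrt{\beta\Lambda}-\Lambda}$.

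Rescale all points by $\sqrt\beta$. By Lem. 2 we obtain a Hermitian kernel $K$ on $\Omega=\{|z|^2<\Lambda-1\}$ such that

$$K(z,w)=\operatorname{sp}(\langle z,w\rangle-\Lambda)+o(1),\qquad|K|\le1,\qquad K\text{ is PSD on }X\subset\{|z|^2=\beta\}.$$

Let $\varepsilon=\varepsilon(d,-3,1/4)$ be given by Prop. 1. We claim that every component of $\{\psi_X<\varepsilon\}$ meeting $X$ lies in $\{|z|^2\le\Lambda-3\}$. Otherwise, a path in $\{\psi_X<\varepsilon\}$ joins $X$ to a point $z_0$ with $|z_0|^2=\Lambda-3$. Use coordinates $z=z_0+\zeta z_0/|z_0|^2+\xi$ with $\xi\perp z_0$. Then

$$\langle z,z'\rangle-\Lambda=-3+\zeta+\bar\zeta'+\langle\xi,\xi'\rangle+\frac{\zeta\bar\zeta'}{\Lambda-3}.$$

On the ball $|(\zeta,\xi)|\le1/4$, which misses $X$, we therefore have $K=K_{-3}+o(1)$. Follow the path from $z_0$ until it first reaches the boundary of this ball. By Lem. 3, $K_{-3}$ is $(3\varepsilon+o(1))$-positive on this subpath. This contradicts Prop. 1 and proves the claim.

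Apply Lem. 6 with $\rho^2=\Lambda-1$ and $\rho'^2=\Lambda-3$, so that $\log(\rho/\rho')\ge1/\Lambda$. Polynomials of degree at most $3d\Lambda\log(1/\varepsilon)+2$ interpolate all functions on $X$. Since $X$ lies on a sphere, $|X|\le C\Lambda^{d-1}$, with $C$ depending only on $d$. For large $B$ this bound is below $\Lambda^d-1$, so it also holds for the whole support.

*Step 4: the lower bound.* Put $\nu=\mu-\sigma$ and $\mu_t=\sigma+t\nu$. The function $t\mapsto F_B(\mu_t)$ has derivative zero at $0$, by rotation invariance. Its value at $1$ is at most its value at $0$. Hence its second derivative is nonpositive at some $t\in(0,1)$. We evaluate (6) at this $\mu_t$, to which Step 2 applies.

Work on the smaller ball of radius $\rho=\sqrt{\Lambda/(10\beta)}$, in the original coordinates. There $\Delta=O(B^{-1/5})$ on $\mathcal G$ by (8), and $e^{\beta\langle z,w\rangle}=O(B^{1/10})$. Thus (9) gives

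$$(B-1)H_{\rm g}(z,w)=Z^{-1}e^{\beta\langle z,w\rangle}+o(1).$$

Next, $|k(z,p)|\le B^{o(1)}$ and $T'\ge cB$ always, while $T'=e^{\Lambda-\beta}(1+O(B^{-1/4}))$ on $\mathcal G$. So $R(z,w)=\mathbb E\operatorname{Log}(1-f(z)\overline{f(w)})$ is a Hermitian kernel on this ball, and

$$(B-1)(B-2)R(z,w)=-Z^{-2}\int e^{\beta z\cdot p}e^{\beta\bar w\cdot p}d\mu_t(p)+o(1).$$

Let $\|\nu\|_*$ be the supremum of $|\int h\,d\nu|$ over holomorphic $h$ bounded by $1$ on the ball. Integrating one variable at a time shows that $|K[\nu]|\le\|\nu\|_*^2\sup|K|$ for any Hermitian kernel $K$. Write $g_\nu(p)=Z^{-1}\int e^{\beta x\cdot p}d\nu(x)$ and $I=\int g_\nu^2d\mu_t$. Then (6) gives

$$0\ge2\|\nu\|^2/Z-I-o(1)\|\nu\|_*^2-CBe^{-c\sqrt B}.\tag{10}$$

By Cauchy–Schwarz, $I\le\|\nu\|\,\|g_\nu\mu_t\|/Z$. By (3), $\|g_\nu\mu_t\|^2\le ZI\sup g_{\mu_t}=(1+o(1))ZI$. Therefore $I\le(1+o(1))\|\nu\|^2/Z$.

To bound $\|\nu\|_*$, expand a test function $h$ into homogeneous parts $h_j$. Each part has at most $d^j$ coefficients, of modulus at most $(\sqrt d/\rho)^j$. Each monomial of degree $j$ has $\nu$-integral of modulus at most $(j/\beta)^{j/2}\|\nu\|$. With $\gamma=1/(40d^3)$, this gives

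$$\Big|\int h_j\,d\nu\Big|\le(10d^3j/\Lambda)^{j/2}\|\nu\|\le2^{-j}\|\nu\|\qquad(j\le\gamma\Lambda).$$

For larger $j$, use $|h_j|\le\rho^{-j}$ on $S$. We get $\|\nu\|_*\le2\|\nu\|+4\rho^{-\gamma\Lambda}$. Substitution in (10) yields

$$\|\nu\|^2\le\exp\big(-(\gamma-o(1))\Lambda\log\Lambda\big).\tag{11}$$

Let $D=\lfloor\gamma\Lambda/3\rfloor$, and suppose that $|\operatorname{supp}\mu|<\dim\mathcal P_D$. Then some real $P\in\mathcal P_D$ vanishes on the support and has $\int P^2d\sigma=1$. Rotation invariance of $\mathcal P_D$ gives $\sup P^2\le\dim\mathcal P_D$, so $\int P^4d\sigma\le\dim\mathcal P_D$.

By the Funk–Hecke formula, the eigenvalue of $e^{\beta x\cdot y}$ on harmonics of degree $j$ is

$$\lambda_j=\Gamma(d/2)\sum_{i\ge0}\frac{(\beta/2)^{j+2i}}{i!\,\Gamma(j+i+d/2)}.$$

Its first term shows that $\min_{j\le2D}\lambda_j\ge e^{-2D\log D-O(D)}$. Expanding $P^2$ in harmonics and applying Cauchy–Schwarz,

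$$1=\Big|\int P^2d\nu\Big|^2\le\dim\mathcal P_D\cdot e^{2D\log D+O(D)}\|\nu\|^2.$$

The right side tends to zero by (11), a contradiction. Hence $|\operatorname{supp}\mu|\ge\dim\mathcal P_D\ge c_d(\log B)^{d-1}$. ∎

**Proof of Corollary 1.** Every probability measure is a weak limit of $N$-point empirical measures. By (1), every limit point of empirical measures of mini-batch minimizers therefore minimizes $\mathcal L_B$. By Thm. 3, such a limit is aligned and has at most $C_d(\log B)^{d-1}$ atoms. Along the corresponding subsequence, the mass of any open neighborhood of these atoms tends to one. Thus no sequence of minimizers can violate the first claim. The full-batch claim follows in the same way from Lem. 1. ∎

### B.2 Proofs of Results From Section 5

**Proof of Theorem 4.** Fix $d,B$ and let $\beta\to\infty$. Since $\log(1+t)\le t$,

$$F_B(\mu)\le F_B(\sigma)\le(B-1)Ze^{-\beta}=O(\beta^{-(d-1)/2}).$$

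If $\mu$ is supported on $n$ points, then $F_B(\mu)\ge\log2\cdot\mathbb P(x_1=x_2)\ge(\log2)/n$. This proves the lower bound.

For the upper bound, fix $x\in\operatorname{supp}\mu$. All estimates will be uniform in $x$ and $\mu$. By Lem. 2, $\int k(x,y)d\mu(y)=o(1)$.

Use coordinates $z=(1+\zeta/\beta)x+\xi/\sqrt\beta$ with $\xi\perp x$. Let $\Omega$ be the ball $|(\zeta,\xi)|<r$, where $r=1/(30B)$. On $\Omega\times\Omega$,

$$\beta(\langle z,z'\rangle-1)=\zeta+\bar\zeta'+\langle\xi,\xi'\rangle+o(1).$$

For $y\in S$, put $s=\beta(1-x\cdot y)$. Then $|\beta(z\cdot y-1)+s|\le r(1+\sqrt{2s})$. Using $\sqrt{2s}\le1+s/2$, we get

$$|k(z,y)-k(x,y)|\le re^{-s}e^{1+\sqrt{2s}}\le\frac{\sqrt{k(x,y)}}{4B}.$$

Consequently $\operatorname{Re}T(z)\ge3/4$, $|\operatorname{Im}T(z)|\le1/4$ and $\mathbb E|T(z)-1|=o(1)$. Formula (2), with $T(z)$ and $\overline{T(z')}$, therefore defines a Hermitian kernel on $\Omega$ equal to $K_0+o(1)$.

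Choose $x_0\in\operatorname{supp}\mu$ with $k(x,x_0)=o(1)$. The same estimate shows that $H(z,x_0)$ is holomorphic and $o(1)$ on $\Omega$. The constant $H(x_0,x_0)$ is not small, so we center at $\mu$ instead of at a single point. Put

$$\eta(z)=\int H(z,y)\,d\mu(y),\qquad K(z,z')=H(z,z')-\eta(z)-\overline{\eta(z')}+\iint H\,d\mu\,d\mu.$$

For $z\in\Omega$ and any $y\in S$, both $T(z)+k(z,y)$ and $T(y)+k(z,y)$ have real part at least $3/4$. Thus $H(z,y)$ is holomorphic in $z$, and $|H(z,y)|\le C|k(z,y)|\le2C\sqrt{k(x,y)}$. It follows that $\eta=o(1)$. Also $0\le\iint H\,d\mu\,d\mu\le\iint k\,d\mu\,d\mu=o(1)$. Hence $K=K_0+o(1)$ and $|K|\le1$.

The kernel $K$ is PSD on $\Omega\cap\operatorname{supp}\mu$. Indeed, its quadratic form at weights $c$ is $H[\sum c_y(\delta_y-\mu)]$, which is nonnegative by Lem. 2 and weak approximation.

Let $X$ be a finite set of support points with $|(\zeta,\xi)|\le r/4$, and let $\varepsilon=\varepsilon(d,0,r/4)$. By Lem. 3 and Prop. 1, the components of $\{\psi_X<\varepsilon\}$ meeting $X$ stay within radius $r/2$. Lem. 6 bounds $|X|$ in terms of $d$ and $B$.

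This bounds the number of support points within Euclidean distance $r/(8\sqrt\beta)$ of $x$. A maximal separated subset of the support gives a cover by $O(\beta^{(d-1)/2})$ such caps. ∎

For Thm. 5, let $Q=\{z\in\mathbb C^d:z\cdot z=1\}$ be the complex sphere.

**Proposition 2.** *Let $T$ be a random entire function, taking values in a family $\mathcal T$ that is compact under locally uniform convergence. Suppose that, for some $C$, every $T\in\mathcal T$ satisfies*

$$T\ge1\text{ on }S,\qquad|T(z)|\le Ce^{C|z|}\text{ on }\mathbb C^d,\qquad\operatorname{Re}T(z)+k(z,z)>0\text{ on }Q.$$

*Then the kernel $H$ built from $T$ as in (2) is not conditionally positive on any infinite subset of $S$.*

*Proof.* Suppose it is conditionally positive on an infinite set $X_0$. Define

$$A(z,w)=\frac12\mathbb E\Big[\operatorname{Log}\Big(1+\frac{T(z)}{k(z,w)}\Big)+\operatorname{Log}\Big(1+\frac{\overline{T(w)}}{k(z,w)}\Big)\Big]$$

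on the open set where both arguments have positive real part for all $T\in\mathcal T$. This set contains $S\times S$ and the diagonal of $Q\times Q$. On $S\times S$, the kernels $A$ and $H$ differ by $-\beta x\cdot y$ and by functions of one variable. Their quadratic forms agree on weights with $\sum c_x=0$ and $\sum c_xx=0$. Hence $\operatorname{ind}(A,X_0)\le d+1$.

Put $g=\mathbb ET$. Let $E$ be the set of $z\in Q$ with $\operatorname{Re}g(z)>1/2$ that are limits of a sequence $X\subset Q$ of distinct points, with $A$ defined on $X\times X$ and $\operatorname{ind}(A,X)\le d+1$. An accumulation point of $X_0$ belongs to $E$ and has $g\ge1$.

If Lem. 4 is applied to a tail of such a sequence, then $Y\subset Q$, because $z\cdot z-1$ vanishes on $X$. By Lem. 3, $\operatorname{ind}(A,Y)\le d+1$. Thus $Y\cap\{\operatorname{Re}g>1/2\}\subset E$.

We claim that $E$ is unbounded. Suppose instead that $|z|\le M$ on $E$. By compactness there is $r\le1$ such that $A$ is a Hermitian kernel on the ball of radius $2r$ around each point of $E$. Put $\delta=1/(4(M+1)^2)$ and $\varphi=\operatorname{Re}g+\delta|z|^2$.

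Given $z_0\in E$ with $\varphi(z_0)\ge1$, apply Lem. 4(a) with radius $r$ to the pluriharmonic function $\varphi-\delta|z-z_0|^2$. We get $z_1\in Y$ with $\varphi(z_1)\ge\varphi(z_0)+\delta r^2$. Then $\operatorname{Re}g(z_1)\ge3/4$, so $z_1\in E$. Iteration makes $\varphi$ unbounded on a bounded set, which proves the claim.

Now take $z_0\in E$ with $M=|z_0|$ large, and let $\Omega$ be the ball of radius $M/8$ around it. On $\Omega\times\Omega$ we have $\operatorname{Re}\langle z,w\rangle\ge M^2/2$, while $|T|\le e^{O(M)}$. So $A$ is a Hermitian kernel on $\Omega$, and

$$A(z,w)=e^{\beta-\beta\langle z,w\rangle}\Big(\frac{g(z)+\overline{g(w)}}2+o(1)\Big).$$

On the component given by Lem. 4(b), the last factor has modulus between $1/4$ and $e^{O(M)}$. This component contains points at every distance up to $M/9$ from $z_0$. For fixed $n$, it therefore contains $n$ points with pairwise distances at least $M/(9n)$.

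Apply Lem. 5 with $\xi=\sqrt\beta z$, $m=d+2$ and $\eta=O(M)$. For large $M$ it produces $d+2$ negative eigenvalues, a contradiction. ∎

**Proof of Theorem 5.** (1) By Lem. 2 and Prop. 2, it suffices to verify $\operatorname{Re}T(z)+k(z,z)>0$ for all $z\in Q$ and all $y_j\in S$.

Write $z=a+ib$ and $s=|b|^2$. Then $a\perp b$, $|a|^2=1+s$ and $k(z,z)=e^{2\beta s}$. We may assume $s>0$. For $y\in S$, put $q=b\cdot y$. Bessel's inequality and AM–GM give

$$a\cdot y\le\sqrt{(1+s)(1-q^2/s)}\le1+\frac s2-\frac{q^2}{2s}.$$

Therefore

$$\log\frac{k(z,z)}{|k(z,y)|}\ge\beta\Big(\frac{3s}2+\frac{q^2}{2s}\Big)\ge\sqrt3\,\beta|q|.\tag{12}$$

The argument of $k(z,y)$ is $\beta q$. Hence

$$-\frac{\operatorname{Re}k(z,y)}{k(z,z)}\le\max_{t\ge0}\big(-e^{-\sqrt3t}\cos t\big)=\tfrac12e^{-2\pi/\sqrt3}<\frac1{75}.$$

Moreover, $\operatorname{Re}k(z,y)<0$ requires $s\ge q^2>\pi^2/(4\beta^2)$. By (12), the same ratio is then at most $e^{-3\pi^2\tau/8}\le e^{-3.7\tau}$. Summing over the $B-2$ points gives $\operatorname{Re}T(z)+k(z,z)\ge1$.

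(2) On a sufficiently thin complex neighborhood $\Omega$ of $S$, formula (2) defines a Hermitian kernel. Let $X$ be a countable dense subset of the support. If no nonzero real-analytic function on $S$ vanishes on $X$, then $\psi_X=0$ on $S$. Applying Lem. 3 to the centered kernel shows that $H$ is conditionally positive on all of $S$.

So is its average over the orthogonal group. This average is $\mathbb E\log(1+k(x,y)/T(p))$, where $p\sim\sigma$ is independent of the $y_j$. Here $T(p)\in[1,B-1]$ is a random constant, which satisfies the hypotheses of Prop. 2. This is a contradiction. ∎

### B.3 Proofs of the Auxiliary Results

**Proof of Lemma 3.** Regard the evaluations $\delta_z$ as functionals on the bounded holomorphic functions on $\Omega$. For finite $X$, the Hahn–Banach theorem gives

$$\psi_X(z)=\operatorname{dist}\big(\delta_z,\operatorname{span}\{\delta_x:x\in X\}\big).$$

This extends to countable $X$, because Montel's theorem gives $\psi_{X_j}\downarrow\psi_X$ for finite sets $X_j\uparrow X$.

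Given finitely many points with $\psi_X(z_a)<\varepsilon$, choose finite combinations $\sum_xc_{ax}\delta_x$ within $\varepsilon$ of $\delta_{z_a}$. Applying these functionals one variable at a time gives

$$\Big|K(z_a,z_b)-\sum_{x,y}c_{ax}\overline{c_{by}}K(x,y)\Big|\le(2\varepsilon+\varepsilon^2)\sup|K|.$$

The approximating matrix has at most $\operatorname{ind}(K,X)$ negative eigenvalues. This proves the second claim. Letting $\varepsilon\to0$ proves the first. ∎

**Proof of Lemma 4.** We use the following standard facts [20]. The common zeros of any family of holomorphic functions form an analytic set. Removing its isolated points leaves an analytic set without isolated points. Such a set is locally connected, and each of its points lies on a nonconstant holomorphic disc inside it.

These facts apply to $Y$, and $z_0\in Y$ by continuity. Let $W$ be a nonempty relatively open subset of $Y$ with compact closure in $\Omega$. For $\delta>0$, the function $\varphi+\delta|z|^2$ has no local maximum on a nonconstant holomorphic disc. Its maximum over $\overline W$ is therefore attained outside $W$. Letting $\delta\to0$, we see that $\varphi$ attains its maximum over $\overline W$ on the relative boundary of $W$.

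For (a), take $W$ to be the intersection of $Y$ with the open ball. For (b), a relatively compact component would have $\operatorname{Re}g=1/2$ on its relative boundary, contradicting $\operatorname{Re}g(z_0)>1/2$. ∎

**Proof of Lemma 5.** Partition the unit sphere of $\mathbb C^d$ into finitely many sets of angular diameter at most $\pi/3$. Color each pair $a<b$ by the set containing the direction of $\xi_b-\xi_a$. For large $n$, Ramsey's theorem gives $2m$ indices, relabeled $1,\dots,2m$ in order, such that

$$\operatorname{Re}\langle\xi_b-\xi_a,\xi_{b'}-\xi_{a'}\rangle\ge D^2/2\qquad(a<b,\ a'<b').$$

Fix $j\le m$. Give a permutation $\kappa$ of $\{1,\dots,2j\}$ the cost $\sum_a\operatorname{Re}\langle\xi_a,\xi_{\kappa(a)}\rangle$. If $a<b$ and $\kappa(a)<\kappa(b)$, exchanging these two values lowers the cost by at least $D^2/2$. Thus the reversal is cheaper than every other permutation by at least $D^2/2$.

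Expand the leading principal minor of order $2j$. Every other term has modulus at most $e^{-D^2/2+4j\eta}<1/(2j)!$ times that of the reversal term, which equals

$$(-1)^j\prod_{a\le j}|A_{a,2j+1-a}|^2.$$

So the minor has sign $(-1)^j$. The number of negative eigenvalues of these nested blocks is nondecreasing, by interlacing, and it changes parity at each step. It is therefore at least $m$ for $j=m$. ∎

**Proof of Proposition 1.** Suppose the claim fails for a sequence $\varepsilon\to0$. A Hausdorff limit of the corresponding paths is compact and connected, and has diameter at least $\delta$. By continuity, $K_t$ is PSD on it. In particular, $K_t$ is PSD on a convergent sequence of distinct points.

Call a real number $t$ *reachable* if $K_t$ is PSD on a sequence of distinct points converging to $0$. The affine bijection

$$(\zeta,\xi)\mapsto\big(\zeta-\zeta_0+\langle\xi-\xi_0,\xi_0\rangle,\ \xi-\xi_0\big)$$

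sends $(\zeta_0,\xi_0)$ to $0$, and lowers $\zeta+\bar\zeta'+\langle\xi,\xi'\rangle$ by the constant $2\operatorname{Re}\zeta_0+|\xi_0|^2$. Hence, if $K_t$ is PSD on distinct points converging to $(\zeta_0,\xi_0)$, then $t+2\operatorname{Re}\zeta_0+|\xi_0|^2$ is reachable. So some number is reachable.

*Reachable numbers are unbounded above.* Let $t$ be reachable. Apply Lems. 3 and 4(a) on the ball of radius $1/2$, with $\varphi=\operatorname{Re}(2\zeta+\zeta^2)$. The kernel $K_t$ is PSD on $Y$, and $Y$ contains a point $(a+ib,\xi)$ with

$$a^2+b^2+|\xi|^2=\tfrac1{16},\qquad2a+a^2\ge b^2.$$

These relations force $a\ge0$. With $h=2a+|\xi|^2$, they also give $h\ge\frac1{16}-2a^2\ge\frac1{16}-h$. Thus $h\ge1/32$, and $t+h$ is reachable.

*Large numbers are not reachable.* Suppose $t$ is large and reachable, and take $\Omega=\{|\zeta|<t/8,\ |\xi|^2<t/4\}$. On $\Omega\times\Omega$, the quantity $s=t+\zeta+\bar\zeta'+\langle\xi,\xi'\rangle$ has real part at least $t/2$. So

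$$K_t=s+\operatorname{Log}(1+e^{-s})$$

is a Hermitian kernel on $\Omega$. Lems. 3 and 4(b), with $g=1$, give a connected set $\Gamma\ni0$ on which $K_t$ is PSD and whose closure meets $\partial\Omega$.

The Gram determinant of $0$ and $(\zeta,\xi)\in\Gamma$ is nonnegative, so

$$t|\xi|^2\ge|\zeta|^2-O(te^{-t/2}).$$

Whichever part of $\partial\Omega$ is approached, $|\xi|$ therefore takes every value in $[0,\sqrt t/9]$ on $\Gamma$. For fixed $n$, choose $n$ points of $\Gamma$ whose $\xi$-coordinates are pairwise at least $\sqrt t/(9n)$ apart.

On these points, the matrix $(s_{ab})$ has rank at most $d+1$. Since $K_t$ is PSD, the matrix $A_{ab}=\operatorname{Log}(1+e^{-s_{ab}})$ has at most $d+1$ negative eigenvalues. But Lem. 5 applies with $p_a=-t/2-\operatorname{Re}\zeta_a$, $\eta=1$ and $m=d+2$. For large $t$, this is a contradiction. ∎

**Proof of Lemma 6.** Let $W$ be the union of the components in question. Put

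$$\alpha=\frac{3\log(1/\varepsilon)}{\log(\rho/\rho')},\qquad b(z)=\log\varepsilon+\alpha\log\frac{|z|}{\rho'^{2/3}\rho^{1/3}}.$$

Then $b<\log\varepsilon$ for $|z|\le\rho'$, and $b\ge0$ for $|z|\ge\rho'^{1/3}\rho^{2/3}$. Define

$$\varphi=\begin{cases}\log\psi_X&\text{on }W,\\ \max\{\log\psi_X,b\}&\text{on }\Omega\setminus W,\\ b&\text{outside }\Omega.\end{cases}$$

Since $\psi_X=\varepsilon$ on $\partial W$, the first two formulas agree near $\partial W$. Since $\psi_X\le1$, the last two agree near $\partial\Omega$. Hence $\varphi$ is psh on $\mathbb C^d$. It is locally bounded away from $X$, because polynomials show that $\psi_X>0$ there. Near each $x\in X$ it satisfies $\varphi\le\log|z-x|+O(1)$.

We use Hörmander's theorem [19, Theorem 4.4.2]. If $\Phi$ is psh on $\mathbb C^d$, and $\vartheta$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\vartheta|^2e^{-\Phi}<\infty$, then $\bar\partial f=\vartheta$ has a solution with

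$$\int|f|^2e^{-\Phi}(1+|z|^2)^{-2}<\infty.$$

Choose a smooth, compactly supported $\chi$ that is constant near each point of $X$ and takes the prescribed values there. Apply the theorem with $\Phi=2d\varphi$ and $\vartheta=\bar\partial\chi$.

Near $x\in X$, the solution $f$ is holomorphic, and $e^{-\Phi}\ge c|z-x|^{-2d}$ is not integrable. So $f(x)=0$. Thus $P=\chi-f$ is entire and takes the prescribed values on $X$. At infinity, $|P|^2|z|^{-2d\alpha-4}$ is integrable. By orthogonality of homogeneous parts, $P$ is a polynomial of degree at most $d\alpha+2$. ∎
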